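# The Exact Cost of an Unknown Distribution Discrepancy in Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier exposure trains a detector on auxiliary outliers and deploys it on real ones, which lie at an unknown Wasserstein distance. For training on a Wasserstein ball, Wang et al. (2023) bound the real detection risk by an approximate risk, a bias, and a sampling error. We improve all three terms. The approximate risk drops from a min–max value to a max–min value, and the bias takes its smallest possible form, which needs no Lipschitz condition. The sampling error becomes an ordinary Rademacher complexity that does not involve the radius.

We then determine the trade-off between approximate risk and bias exactly. One functional decides which bounds of this type can be attained by any learner. In particular, suppose the loss is $L$-Lipschitz with range $[0,M]$ and weight $\alpha$, and the distance is at most $b\le M/L$. Then not knowing the distance costs exactly $\alpha Lb/4$. The learner attaining this cost is also optimal on each instance, up to sampling error. With $k$ unlabeled test inputs, the cost vanishes at the optimal rate $k^{-1/2}$, whatever the model class.

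## 1 Introduction

A deployed classifier must label in-distribution (ID) inputs and reject out-of-distribution (OOD) ones. Outlier exposure (Hendrycks et al., 2019) teaches rejection with auxiliary outliers, whose law generally differs from that of the real ones. Let $\rho_{\rm O}$ be the Wasserstein distance between the two laws.

Distributional-Augmented OOD Learning (DAL), due to Wang et al. (2023), minimizes the worst empirical risk over a Wasserstein ball of radius $\rho$. Their main result (Theorem 3 there) states that, for an $L$-Lipschitz OOD loss with weight $\alpha$,

$$
R_D(\widehat w)\le V(\rho)+\alpha L(\rho_{\rm O}-\rho)_++\text{sampling error}. \tag{1}
$$

Here $R_D$ is the real detection risk and $V(\rho)$ is the least worst-case risk of a model over the ball. The sampling error contains a sup-norm entropy integral divided by $\rho$. The recent bound of Li et al. (2026) has the same structure, and also uses Lipschitz losses and sup-norm entropy.

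A small radius makes the second term of Eq. (1) large, and a large radius inflates the first. The best choice is $\rho=\rho_{\rm O}$, which the training data do not reveal. Wang et al. name this trade-off as the main drawback of their theory. We therefore ask *which guarantees are possible when the discrepancy is unknown*. Our contributions are as follows.

- We sharpen every term of Eq. (1) (Theorem 1). The improvements to the bias and the sampling error hold for DAL itself. The improvement to the approximate risk uses ensembles.
- We give a necessary and sufficient condition for a bound of this type to be attainable (Theorem 2). The upper and lower bounds agree, including the constant, and the lower bound covers all learners. We also prove optimality on each instance (Theorem 3).
- We show that averaging DAL solutions over equally spaced radii approaches the optimal constant (Proposition 1). We also show how unlabeled test inputs remove the trade-off at the optimal rate (Theorem 4).

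Appendix A discusses earlier work, and Appendix B lists the notation.

## 2 Outlier Exposure

Let $(\mathcal X,c)$ be a complete separable metric space with Wasserstein-1 distance ${\rm W}_c$. Write $D_{\rm I}$ for the law of labeled ID data, and $D_{\rm A}$ and $D_{\rm O}$ for the auxiliary and real OOD laws. These laws are fixed before sampling, and $\rho_{\rm O}={\rm W}_c(D_{\rm O},D_{\rm A})<\infty$.

**Problem 1.** Given independent samples $S\sim D_{\rm I}^n$ and $T=(x_1,\dots,x_m)\sim D_{\rm A}^m$, and a weight $\alpha>0$, find a predictor with small detection risk

$$
R_D(w)=R_{\rm I}(w)+\alpha R_{\rm O}(w),\qquad R_{\rm I}(w)=\mathbb E_{D_{\rm I}}\ell(w;x,y),\qquad R_{\rm O}(w)=\mathbb E_{D_{\rm O}}\ell_{\rm OE}(w;x).
$$

We write $R_Q$ for this risk when the real OOD law is $Q$. The following assumption is in force throughout.

**Assumption 1.** For every model $w\in\mathcal W$, we have $0\le\ell\le M_\ell$ and $0\le\ell_{\rm OE}\le M$. The function $\ell_{\rm OE}(w;\cdot)$ is upper semicontinuous and $L$-Lipschitz, where $L\in(0,\infty]$. The value $L=\infty$ imposes no Lipschitz condition.

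As usual, we take suprema of empirical processes and outputs of learners to be measurable.

**Ensembles.** Let $\mathcal M\supset\mathcal W$ be the set of finitely supported probability measures on $\mathcal W$. The loss of an ensemble $\mu\in\mathcal M$ is the $\mu$-average of its members' losses, which is the expected loss of a randomly drawn member. If the losses are convex in the logits, as cross-entropy is, then averaging the logits gives a deterministic predictor that is at least as good.

**Risks.** Put $\mathfrak D_r=\{Q:{\rm W}_c(Q,D_{\rm A})\le r\}$, and define

$$
R_{\rm O}(\mu;r)=\sup_{Q\in\mathfrak D_r}\mathbb E_Q\ell_{\rm OE}(\mu;x),\qquad R_D(\mu;r)=R_{\rm I}(\mu)+\alpha R_{\rm O}(\mu;r),
$$

$$
V(r)=\inf_{w\in\mathcal W}R_D(w;r),\qquad U(r)=\inf_{\mu\in\mathcal M}R_D(\mu;r)\le V(r).
$$

A hat means that $D_{\rm I}$ and $D_{\rm A}$ are replaced by the empirical laws of $S$ and $T$.

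**Learning Strategy.** DAL minimizes $\widehat R_D(\cdot;\rho)$ over $\mathcal W$. Unless stated otherwise, a minimizer means a minimizer up to an arbitrarily small tolerance $\eta>0$.

**Sampling Error.** Let $\mathcal F$ and $\mathcal F_{\rm OE}$ be the two loss classes indexed by $\mathcal W$. For independent $z_i\sim P$ and uniform signs $e_i$, let $\mathfrak R_m(\mathcal G;P)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i e_ig(z_i)$. With $\sigma^2=M_\ell^2/n+\alpha^2M^2/m$ and $t>0$, set

$$
\begin{aligned}
\epsilon_0(t)&=2\mathfrak R_n(\mathcal F;D_{\rm I})+2\alpha\mathfrak R_m(\mathcal F_{\rm OE};D_{\rm O})+\alpha M\sqrt{2/m}+\sigma\sqrt{t/2},\\
\epsilon(t)&=\epsilon_0(t)+\sigma\sqrt{t/2}+\eta .
\end{aligned}
$$

## 3 Motivation

The proof of Eq. (1) first controls the worst population risk over the whole ball. Problem 1 asks for less, because $D_{\rm O}$ does not react to the trained model. We can therefore couple the auxiliary sample with an unseen sample from $D_{\rm O}$ and apply ordinary uniform convergence to the latter.

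**Lemma 1.** With probability at least $1-e^{-t}$,

$$
R_D(\mu)\le\widehat R_D(\mu;\rho_{\rm O})+\epsilon_0(t)\qquad\text{for all }\mu\in\mathcal M .
$$

Each of $\sup_\mu[R_{\rm I}(\mu)-\widehat R_{\rm I}(\mu)]$ and $\alpha\sup_\mu[R_{\rm O}(\mu)-\widehat R_{\rm O}(\mu;\rho_{\rm O})]$ is also at most $\epsilon_0(t)$ with probability at least $1-e^{-t}$.

Ensembles thus add no sampling error. The next lemma describes what they gain.

**Lemma 2.** If closed balls of $\mathcal X$ are compact, then $\mathfrak D_r$ is weakly compact and

$$
U(r)=\max_{Q\in\mathfrak D_r}\ \inf_{w\in\mathcal W}R_Q(w).
$$

In that case, for some real OOD law in the ball, no model or ensemble has risk below $U(r)$, even if it is chosen with knowledge of that law. This makes $U(\rho_{\rm O})$ the natural benchmark.

## 4 Learning Framework

Let $J\subset[0,\infty)$ be a nonempty compact set of possible discrepancies. Let $\tau:J\to[0,\infty)$ and $\psi:J\to\mathbb R$ be continuous. We study all guarantees of the form

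$$
R_D\le U(\tau(\rho_{\rm O}))+\alpha\psi(\rho_{\rm O})+\text{sampling error}\qquad\text{whenever }\rho_{\rm O}\in J, \tag{2}
$$

and their weaker versions with $V$ in place of $U$. Eq. (1) has $\tau\equiv\rho$ and $\psi(u)=L(u-\rho)_+$. The choice $\tau(u)=u$ compares the learner with an oracle that knows the discrepancy.

To pursue Eq. (2), we solve

$$
\inf_{\mu\in\mathcal M}\ \max_{u\in J}\Big[\widehat R_D(\mu;u)-\widehat U(\tau(u))-\alpha\psi(u)\Big]. \tag{3}
$$

This objective is a variant, over ensembles, of the globalized adversarial regret of Kurtz and van Parys (2026). We determine its worst-case value and its statistical performance.

Put $\Lambda=[0,L]\cap\mathbb R$ and $h_\gamma(u)=\min\{\gamma u,M\}$. For a probability measure $\pi$ on $J$, define

$$
G_\pi(s)=\sup_{\gamma\in\Lambda}\Big[\int h_\gamma\,d\pi-h_\gamma(s)\Big],\qquad
\Gamma=\sup_\pi\int\big[G_\pi(\tau(u))-\psi(u)\big]\,\pi(du).
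$$

The number $\Gamma$ depends only on $J,\tau,\psi,L$ and $M$.

### 4.1 Theoretical Supports

We begin with the direct strengthening of Eq. (1). Proofs are in Appendix C. Let $B_\rho(u)=0$ for $u\le\rho$, and $B_\rho(u)=\min\{L,M/u\}(u-\rho)$ for $u>\rho$.

**Theorem 1 (Risk Estimation).** Let $\rho>0$, and let $\widehat\mu$ minimize $\widehat R_D(\cdot;\rho)$ over $\mathcal M$. Let $\widehat\gamma$ be the right derivative of $\widehat R_{\rm O}(\widehat\mu;\cdot)$ at $\rho$. With probability at least $1-2e^{-t}$,

$$
R_D(\widehat\mu)-U(\rho)\ \le\ \alpha\big[h_{\widehat\gamma}(\rho_{\rm O})-h_{\widehat\gamma}(\rho)\big]+\epsilon(t)\ \le\ \alpha B_\rho(\rho_{\rm O})+\epsilon(t).
$$

The same holds for DAL, with $\mathcal W$ and $V$ in place of $\mathcal M$ and $U$. Both statements hold simultaneously for all $\rho>0$ if $\epsilon(t)$ is replaced by $\epsilon(t+\log m)+\alpha M/m$.

The bias $B_\rho$ never exceeds that of Eq. (1), and it is strictly smaller once $\rho_{\rm O}>\max\{\rho,M/L\}$. The OOD complexity is measured under $D_{\rm O}$ alone, however complicated the auxiliary law is.

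**Theorem 2 (Exact Trade-off).**

1. Let $\widehat\mu$ solve Eq. (3), and let $\rho_{\rm O}\in J$. With probability at least $1-2e^{-t}$,
$$
R_D(\widehat\mu)\le U(\tau(\rho_{\rm O}))+\alpha\psi(\rho_{\rm O})+\alpha\Gamma+\epsilon(t).
$$
2. Suppose $M_\ell\ge\alpha M$, and let $\Gamma'<\Gamma$. There are a space, a model class, losses, and laws $D_{\rm I},D_{\rm A}$ with the following properties. The Rademacher complexities are $O(n^{-1/2})$ and $O(m^{-1/2})$, uniformly over all laws. For every learner and all $n,m$, some $D_{\rm O}$ with $\rho_{\rm O}\in J$ gives
$$
\mathbb E R_D\ge V(\tau(\rho_{\rm O}))+\alpha\psi(\rho_{\rm O})+\alpha\Gamma'.
$$
The learner may be randomized, may know $D_{\rm I}$ and $D_{\rm A}$, and may output any measurable predictor.

Thus, when $M_\ell\ge\alpha M$, Eq. (2) can be guaranteed on all instances **if and only if $\Gamma\le0$**. The criterion is the same for $U$ and for $V$. It has explicit forms in the main cases.

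**Corollary 1.**

(a) If $\tau\equiv\rho>0$, then $\Gamma=\max_J(B_\rho-\psi)$. Hence $B_\rho$ is the pointwise smallest bias with $\Gamma\le0$.

(b) Let $\tau(u)=u$ and $L<\infty$. Then $\Gamma\le0$ whenever $\psi\ge0$ and
$$
\sqrt{\psi(u)}+\sqrt{\psi(v)}\ge\sqrt{L|u-v|}\qquad\text{for all }u,v\in J.
$$
If $L\max J\le M$, this condition is also necessary.

(c) Let $\Gamma_b$ be the value for $J=[0,b]$ with $b>0$, $\tau(u)=u$ and $\psi=0$. Then
$$
\tfrac14\min\{Lb,M\}\le\Gamma_b\le\min\{Lb/4,\ M/2\}.
$$
In particular, $\Gamma_b=Lb/4$ if $Lb\le M$. Also $\Gamma_b/M\to1/2$ as $Lb/M\to\infty$, and $\Gamma_b=M/2$ if $L=\infty$.

The cost $\alpha\Gamma_b$ is a worst case over instances. On a given instance, the corresponding quantity is

$$
\Delta=\inf_{\mu\in\mathcal M}\ \max_{0\le u\le b}\,[R_D(\mu;u)-U(u)].
$$

Let $\bar\epsilon$ and $\bar\epsilon_0$ be the suprema of $\epsilon$ and $\epsilon_0$ over $D_{\rm O}\in\mathfrak D_b$.

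**Theorem 3 (Instance Optimality).** Suppose closed balls of $\mathcal X$ are compact. Let $\widehat\mu$ solve Eq. (3) with $J=[0,b]$, $\tau(u)=u$ and $\psi=0$. If $\rho_{\rm O}\le b$, then with probability at least $1-2e^{-t}$,

$$
R_D(\widehat\mu)\le U(\rho_{\rm O})+\Delta+3\bar\epsilon\big(t+\log(m+1)\big).
$$

Conversely, every randomized learner with outputs in $\mathcal M$ has $\mathbb ER_D\ge U(\rho_{\rm O})+\Delta$ for some $D_{\rm O}\in\mathfrak D_b$, even if it knows $D_{\rm I}$ and $D_{\rm A}$.

### 4.2 Proposed Algorithms

**Averaging over Radii.** For the benchmark $V$, the constant $1/4$ can be approached using only calls to DAL.

**Proposition 1.** Let $L<\infty$ and $\rho_{\rm O}\le b$. For $j=1,\dots,N$, let $\widehat w_j$ be an exact DAL minimizer at radius $jb/(N+1)$. Let $\widehat\mu$ be their uniform ensemble. With probability at least $1-2e^{-t}$,

$$
R_D(\widehat\mu)\le V(\rho_{\rm O})+\frac{\alpha Lb}{4}\Big(1+\frac1N\Big)+\epsilon(t).
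$$

**Using Unlabeled Test Inputs.** By Theorem 2, removing this cost requires information about $D_{\rm O}$. Let $D_{X_{\rm I}}$ be the law of ID inputs. Suppose we observe $z_1,\dots,z_k$ from $(1-\kappa)D_{X_{\rm I}}+\kappa D_{\rm O}$, with $\kappa\in(0,1]$ known, and held-out inputs $z_1',\dots,z_k'$ from $D_{X_{\rm I}}$. All are independent of each other and of $(S,T)$.

**Algorithm 1.** Put $\lambda=2\alpha M/(\kappa\sqrt k)$, and let $j$ range over $0,\dots,\lceil\alpha M/\lambda\rceil$.

1. Set $v_j=\widehat U(0)+j\lambda$ and $r_j=\max\{r\in[0,b]:\widehat U(r)\le v_j\}$.
2. Let $\mu_j$ minimize $\widehat R_D(\cdot;r_j)$ over $\mathcal M$.
3. Compute $Y_j=\widehat R_{\rm I}(\mu_j)+\frac{\alpha}{\kappa k}\sum_{i=1}^k\big[\ell_{\rm OE}(\mu_j;z_i)-(1-\kappa)\ell_{\rm OE}(\mu_j;z_i')\big]$.
4. Return the $\mu_j$ with the smallest score $Y_j+\frac12|Y_j-v_j|$.

The second term of the score avoids the logarithmic factor that a plain union bound over the candidates would give.

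**Theorem 4 (Removing the Trade-off).** If $\rho_{\rm O}\le b$, then with probability at least $1-9e^{-t}$, the output $\widehat\mu$ of Algorithm 1 satisfies

$$
R_D(\widehat\mu)\le U(\rho_{\rm O})+\frac{2\alpha M(1+3\sqrt t)}{\kappa\sqrt k}+4\epsilon(t).
$$

Conversely, suppose $M_\ell\ge\alpha M$. There is an instance with four models on which every learner, even one that knows $D_{\rm I}$ and $D_{\rm A}$, has

$$
\mathbb ER_D\ge V(\rho_{\rm O})+\frac{\alpha}{48}\min\Big\{Lb,\ M,\ \frac{M}{\kappa\sqrt k}\Big\}
$$

for some $D_{\rm O}\in\mathfrak D_b$.

Together with Corollary 1(c), this determines the cost of the unknown discrepancy up to universal constants, for all $L,M,b,\kappa$ and $k$.

## 5 Examples

Several examples and all our lower bounds use the *detection losses*. A predictor is a function $\theta:\mathcal X\to[0,1]$, the probability of accepting an input as ID. There is one ID label, and

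$$
\ell(\theta;x,y)=\alpha M(1-\theta(x)),\qquad\ell_{\rm OE}(\theta;x)=M\theta(x). \tag{4}
$$

**Approximate Risk.** Take $\mathcal X=[0,1]^d$ with the $l_1$ metric, $D_{\rm A}=\delta_0$ and $\ell=0$. Take $d$ models whose OOD losses are the $d$ coordinates of the input. For $\rho\le1$, an ensemble with weights $p$ has worst-case risk $\alpha\rho\max_jp_j$. So $V(\rho)=\alpha\rho$, whereas $U(\rho)=\alpha\rho/d$.

**Sampling Error.** Let $w$ and $x$ range over the unit ball of an infinite-dimensional separable Hilbert space, with $\ell_{\rm OE}=(1+\langle w,x\rangle)/2$. The sup-norm entropy integral is infinite, so Eq. (1) is vacuous. In contrast, $\mathfrak R_m\le1/(2\sqrt m)$ under every law.

**A Single Model.** Let $Lb\le M$, $\mathcal X=[0,b]$ and $D_{\rm A}=\delta_0$. Let every ID input equal $b/2$, and use Eq. (4) with the two models $\theta_\gamma(x)=\gamma x/M$, $\gamma\in\{0,L\}$. For $u\le b$,

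$$
R_{\delta_u}(\theta_\gamma)=R_D(\theta_\gamma;u)=\alpha M+\alpha\gamma(u-b/2).
$$

The training data are constant, so a deterministic rule always returns the same model. That model exceeds $V(u)$ by $\alpha Lb/2$ at $u=0$ or at $u=b$. Hence deterministic DAL pays at least twice the optimal worst-case cost, however its radius is tuned on the training data.

## 6 Conclusion

We strengthened each term of the DAL guarantee and characterized the attainable trade-offs between approximate risk and bias. An unknown discrepancy has an exact worst-case cost, which ensembles attain and unlabeled test inputs remove. Solving Eq. (3) efficiently for deep networks remains open.

## Appendix A. Related Works

**Wasserstein Robust Learning.** Lee and Raginsky (2018), Sinha et al. (2018), and An and Gao (2021) bound the worst population risk over a ball. Azizian et al. (2023) and Le and Malick (2024) show when the empirical robust risk dominates the true risk with no remainder. The closest statistical results are those of Wang et al. (2023) and Li et al. (2026), which concern a fixed target law. Montasser (2026) and Hanneke and Shaeiri (2026) use bagging to learn VC classes against pointwise adversaries with sample complexity linear in the VC dimension. Lemma 1 shares their aim of paying only for the unperturbed class. It needs no bagging, because our target law is fixed.

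**Misspecified Radii.** Linear control outside the ball underlies robust satisficing (Long et al., 2023) and globalized robustness (Liu et al., 2023). Li et al. (2026) obtain a data-dependent slope for the former. Concavity of the robust risk in the radius is a standard consequence of duality; see Chu (2026) for related certificates. Chassein and Goerigk (2016) study performance averaged over radii, and Kurtz and van Parys (2026) study regret uniformly over radii. The benefits of randomization in robust decisions are also known (Mastin et al., 2014; Delage et al., 2019). To our knowledge, the functional $\Gamma$, its optimality against all learners, and the sampling guarantees above are new.

**Unlabeled Data.** The contamination model of Theorem 4 follows Katz-Samuels et al. (2022) and Du et al. (2024). They train on the unlabeled data, aim at the best detector for the real law, and pay for model complexity in that sample. We aim at the weaker benchmark $U(\rho_{\rm O})$, and pay for no model complexity in $k$. Our selection rule is in the spirit of Lepski (1991).

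## Appendix B. Notations

| Notation | Meaning |
|---|---|
| $\rho$, $\rho_{\rm O}$ | training radius, true discrepancy |
| $\mathcal W$, $\mathcal M$ | models, ensembles |
| $R_D(\mu)$, $R_D(\mu;r)$ | real risk, worst risk over $\mathfrak D_r$ |
| $V$, $U$ | least worst-case risk over $\mathcal W$, over $\mathcal M$ |
| $h_\gamma$, $\Lambda$ | truncated linear function, admissible slopes |
| $\alpha\Gamma_b$, $\Delta$ | worst-case and instance cost of an unknown discrepancy |
| $\delta_u$ | point mass at $u$ |

## Appendix C. Proofs of Theorems

The duality formula (6), the minimax theorem, and Lemmas 3 and 4 are stated in Appendix D.

### C.1 Proof of Lemma 1

An optimal coupling of $D_{\rm A}$ and $D_{\rm O}$ exists (Villani, 2009, Theorem 4.1). Realize $T$ as the first coordinates of i.i.d. pairs $(x_i,\tilde x_i)$ from this coupling, independent of $S$. Put $c_i=c(x_i,\tilde x_i)$, so that $\mathbb Ec_i=\rho_{\rm O}$.

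By the definition of $\phi_\gamma$, we have $\ell_{\rm OE}(\mu;\tilde x_i)\le\phi_\gamma(\mu;x_i)+\gamma c_i$. Also $\ell_{\rm OE}\le M$ and $\phi_\gamma\ge0$. Hence, for all $\mu$ and $\gamma\ge0$,

$$
\ell_{\rm OE}(\mu;\tilde x_i)\le\phi_\gamma(\mu;x_i)+h_\gamma(c_i).
$$

Let $K$ be the sup-distance between the empirical and true distribution functions of the $c_i$. The inequality $\mathbb P(K>s)\le2e^{-2ms^2}$ (Massart, 1990) gives $\mathbb EK\le\sqrt{2/m}$. Since $h_\gamma(u)=\int_0^M\mathbf 1\{\gamma u>s\}\,ds$, we have for all $\gamma$ simultaneously

$$
\frac1m\sum_ih_\gamma(c_i)\le\mathbb Eh_\gamma(c_1)+MK\le\gamma\rho_{\rm O}+MK.
$$

Combining the two displays and minimizing over $\gamma$, Eq. (6) yields

$$
\frac1m\sum_i\ell_{\rm OE}(\mu;\tilde x_i)\le\widehat R_{\rm O}(\mu;\rho_{\rm O})+MK .
$$

Therefore $Z=\sup_\mu[R_D(\mu)-\widehat R_D(\mu;\rho_{\rm O})]$ satisfies

$$
Z\le\sup_\mu[R_{\rm I}(\mu)-\widehat R_{\rm I}(\mu)]+\alpha\sup_\mu\Big[R_{\rm O}(\mu)-\frac1m\sum_i\ell_{\rm OE}(\mu;\tilde x_i)\Big]+\alpha MK .
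$$

Both brackets are affine in $\mu$, so the suprema may be taken over $\mathcal W$. Symmetrization gives $\mathbb EZ\le\epsilon_0(t)-\sigma\sqrt{t/2}$.

The variable $Z$ depends only on $(S,T)$. By Eq. (6), replacing one point of $S$ changes it by at most $M_\ell/n$, and replacing one point of $T$ changes it by at most $\alpha M/m$. McDiarmid's inequality proves the first claim. Applying the argument to the ID and OOD terms separately proves the second. ∎

### C.2 Proof of Lemma 2

The set $\mathfrak D_r$ is convex and weakly closed, because ${\rm W}_c(\cdot,D_{\rm A})$ is convex and weakly lower semicontinuous. Given $a>0$, choose a compact set of $D_{\rm A}$-mass at least $1-a$. Its closed $(r+1)/a$-neighborhood is compact. By Markov's inequality for an optimal coupling, this neighborhood has mass at least $1-2a$ under every $Q\in\mathfrak D_r$. So $\mathfrak D_r$ is compact by Prokhorov's theorem.

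The risk $R_Q(\mu)$ is affine in each argument and upper semicontinuous in $Q$. The minimax theorem gives $U(r)=\max_Q\inf_\mu R_Q(\mu)$, and the inner infimum equals the infimum over $\mathcal W$. ∎

### C.3 Proof of Theorem 1

Lemmas 1, 3(b) and 4 give, in this order,

$$
\begin{aligned}
R_D(\widehat\mu)&\le\widehat R_D(\widehat\mu;\rho_{\rm O})+\epsilon_0(t)\\
&\le\widehat U(\rho)+\eta+\alpha[h_{\widehat\gamma}(\rho_{\rm O})-h_{\widehat\gamma}(\rho)]+\epsilon_0(t)\\
&\le U(\rho)+\alpha[h_{\widehat\gamma}(\rho_{\rm O})-h_{\widehat\gamma}(\rho)]+\epsilon(t).
\end{aligned}
$$

The second inequality of the theorem follows from

$$
\sup_{\gamma\in\Lambda}[h_\gamma(u)-h_\gamma(\rho)]=B_\rho(u). \tag{5}
$$

To verify Eq. (5), note that for $u\le\rho$ the supremum is $0$, attained at $\gamma=0$. For $u>\rho$, the bracket equals $\gamma(u-\rho)$ when $\gamma\le M/u$, and it is nonincreasing afterwards. The proof for $\mathcal W$ is identical.

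For the simultaneous statement, use Lemma 3(a) to choose $0=r_0\le\dots\le r_m=\infty$ with $U(r_j)-U(r_{j-1})\le\alpha M/m$, where values at infinity are limits. Apply Lemma 4 at $r_1,\dots,r_m$ with $t'=t+\log m$. With probability at least $1-e^{-t}$, for every $j$ and every $\rho\in[r_{j-1},r_j]$,

$$
\widehat U(\rho)\le\widehat U(r_j)\le U(\rho)+\alpha M/m+\sigma\sqrt{t'/2}.
$$

The event of Lemma 1 does not involve $\rho$, so the claim follows. The same grid argument applies to $V$. ∎

### C.4 Proof of Theorem 2

Each $G_\pi$ is bounded and lower semicontinuous, so the integrals defining $\Gamma$ exist.

**Upper bound.** Let $\widehat\Delta$ be the value of Eq. (3). We show that $\widehat\Delta\le\alpha\Gamma$ for every sample.

The bracket in Eq. (3) is continuous in $u$ by Lemma 3(a). It is convex in $\mu$, being a supremum of affine functions. The probability measures on $J$ form a weakly compact convex set, so the minimax theorem gives

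$$
\widehat\Delta=\max_\pi\Big\{A_\pi-\int\big[\widehat U(\tau(u))+\alpha\psi(u)\big]\pi(du)\Big\},\qquad A_\pi=\inf_\mu\int\widehat R_D(\mu;v)\,\pi(dv).
$$

Fix $\pi$ and $u\in J$. By Lemma 3(c), every $\mu$ satisfies

$$
A_\pi\le\int\widehat R_D(\mu;v)\,\pi(dv)\le\widehat R_D(\mu;\tau(u))+\alpha G_\pi(\tau(u)).
$$

Taking the infimum over $\mu$ gives $A_\pi-\widehat U(\tau(u))\le\alpha G_\pi(\tau(u))$. Integrating in $u$ proves $\widehat\Delta\le\alpha\Gamma$. Since $\rho_{\rm O}\in J$,

$$
\widehat R_D(\widehat\mu;\rho_{\rm O})\le\widehat U(\tau(\rho_{\rm O}))+\alpha\psi(\rho_{\rm O})+\alpha\Gamma+\eta .
$$

Now apply Lemma 1, and Lemma 4 at the fixed radius $\tau(\rho_{\rm O})$.

**Lower bound.** Choose $\pi$ with $\int(G_\pi\circ\tau-\psi)\,d\pi>\Gamma'$. Let $\mathcal X=[0,\max J]$ with the usual metric, let $D_{\rm A}=\delta_0$, and let the ID inputs have law $\pi$. Use the losses in Eq. (4) and the models $\theta_\gamma=h_\gamma/M$, $\gamma\in\Lambda$.

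Assumption 1 holds. Each $\theta_\gamma$ is an average of indicators of sets $\{x>s\}$, which form a class of VC dimension at most one. This gives the stated Rademacher bounds.

Every $Q\in\mathfrak D_s$ has mean at most $s$. Since $h_\gamma$ is concave and nondecreasing, $\mathbb E_Qh_\gamma\le h_\gamma(s)$. Therefore

$$
V(s)\le\alpha\inf_{\gamma\in\Lambda}\Big[M-\int h_\gamma\,d\pi+h_\gamma(s)\Big]=\alpha M-\alpha G_\pi(s).
$$

Draw $u\sim\pi$ and take $D_{\rm O}=\delta_u$, whose discrepancy is $u$. Every measurable $\theta:\mathcal X\to[0,1]$ satisfies

$$
\int R_{\delta_u}(\theta)\,\pi(du)=\alpha M\Big(1-\int\theta\,d\pi\Big)+\alpha M\int\theta\,d\pi=\alpha M .
$$

The law of the learner's output $\widehat\theta$ does not depend on $u$. Hence

$$
\int\big[\mathbb ER_{\delta_u}(\widehat\theta)-V(\tau(u))-\alpha\psi(u)\big]\pi(du)\ge\alpha\int(G_\pi\circ\tau-\psi)\,d\pi>\alpha\Gamma'.
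$$

Some $u\in J$ therefore has the required property. ∎

### C.5 Proof of Corollary 1

**(a)** Eq. (5) gives $G_\pi(\rho)\le\int B_\rho\,d\pi$, with equality for point masses.

**(b)** Let $\pi$ have mean $s$. Jensen's inequality gives $\int h_\gamma\,d\pi\le h_\gamma(s)$, and so $G_\pi(u)\le L(s-u)_+$. If $L\max J\le M$, every $h_\gamma$ is linear on $J$, and equality holds.

Assume the stated condition. For $u<s<v$ with $u,v\in J$, the Cauchy–Schwarz inequality gives

$$
\frac{\psi(u)}{s-u}+\frac{\psi(v)}{v-s}\ge\frac{(\sqrt{\psi(u)}+\sqrt{\psi(v)})^2}{v-u}\ge L .
$$

Put $a=\int(s-u)_+\pi(du)=\int(v-s)_+\pi(dv)$. Multiply the display by $(s-u)(v-s)$ and integrate over $u<s<v$ against $\pi\otimes\pi$. As $\psi\ge0$, we obtain $a\int\psi\,d\pi\ge La^2$. Thus $\int\psi\,d\pi\ge La\ge\int G_\pi\,d\pi$, which also holds when $a=0$. So $\Gamma\le0$.

Conversely, let $\Gamma\le0$ and $L\max J\le M$. Point masses give $\psi\ge0$. For $u<v$, the measure $p\delta_u+(1-p)\delta_v$ gives

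$$
\frac{\psi(u)}{1-p}+\frac{\psi(v)}p\ge L(v-u).
$$

The infimum of the left side over $p\in(0,1)$ is $(\sqrt{\psi(u)}+\sqrt{\psi(v)})^2$.

**(c)** For $L<\infty$, part (b) with $\psi\equiv Lb/4$ gives $\Gamma_b\le Lb/4$. Since $h_\gamma$ is nondecreasing with values in $[0,M]$, we have $0\le G_\pi(u)\le M\pi((u,\infty))$. The last expression has $\pi$-integral at most $M/2$. For $\pi$ uniform on $\{0,b\}$, we have $G_\pi(0)=\frac12\min\{Lb,M\}$, which gives the lower bound.

For the limit, fix an integer $N\ge2$ and $q>1$, and suppose $Lb\ge Mq^N$. Let $\pi$ be uniform on $u_i=bq^{i-N}$, $1\le i\le N$. For $i<N$, the slope $\gamma=M/u_{i+1}$ lies in $\Lambda$ and gives $G_\pi(u_i)\ge M(N-i)/N-M/q$. This inequality is trivial for $i=N$. Averaging gives

$$
\frac{\Gamma_b}{M}\ge\frac{N-1}{2N}-\frac1q .
$$

Since $N$ and $q$ are arbitrary, both remaining claims follow. ∎

### C.6 Proof of Theorem 3

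Put $t'=t+\log(m+1)$, and let $\mu^*$ attain $\Delta$ up to $\eta$. By Lemma 3(a), there are $0=r_0\le\dots\le r_m=b$ such that $R_D(\mu^*;\cdot)$ increases by at most $\alpha M/m$ on each $[r_{j-1},r_j]$.

For $1\le j\le m$, apply Lemma 4 to $\{\mu^*\}$ at $r_j$. Also apply Lemma 1 with $D_{\rm O}$ replaced by a maximizer from Lemma 2 at radius $r_{j-1}$. Since $\widehat U$ is nondecreasing, these give

$$
\widehat R_D(\mu^*;r_j)\le R_D(\mu^*;r_j)+\sigma\sqrt{t'/2},\qquad U(r_{j-1})\le\widehat U(r_{j-1})+\bar\epsilon_0(t').
$$

For $u\in[r_{j-1},r_j]$, it follows that

$$
\widehat R_D(\mu^*;u)-\widehat U(u)\le\widehat R_D(\mu^*;r_j)-\widehat U(r_{j-1})\le\Delta+\alpha M/m+\bar\epsilon(t').
$$

So the value of Eq. (3) is at most $\Delta+2\bar\epsilon(t')$. Conclude as in Section C.4, using Lemma 1 for $D_{\rm O}$ and Lemma 4 at $\rho_{\rm O}$. The $2m+2$ events used have total failure probability at most $2e^{-t}$.

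For the converse, put $\Phi(Q,\mu)=R_Q(\mu)-U({\rm W}_c(Q,D_{\rm A}))$. Since $U$ is nondecreasing,

$$
\max_{u\le b}[R_D(\mu;u)-U(u)]=\sup_{Q\in\mathfrak D_b}\Phi(Q,\mu).
$$

The function $\Phi$ is bounded and affine in $\mu$. It is upper semicontinuous in $Q$ on the compact metrizable set $\mathfrak D_b$, because $U$ is continuous and nondecreasing and ${\rm W}_c$ is lower semicontinuous. The minimax theorem gives a probability measure $\Pi$ on $\mathfrak D_b$ with $\int\Phi(Q,\mu)\,\Pi(dQ)\ge\Delta$ for all $\mu$. Average this inequality over the learner's output, whose law does not depend on $Q$. ∎

### C.7 Proof of Proposition 1

Put $q=b/(N+1)$ and $d_i=\widehat V(iq)-\widehat V((i-1)q)\in[0,\alpha Lq]$. Let $g_j$ be the right derivative of $\widehat R_D(\widehat w_j;\cdot)$ at $jq$. By concavity and optimality,

$$
p_j(r):=\widehat V(jq)+g_j(r-jq)\ge\widehat R_D(\widehat w_j;r)\ge\widehat V(r)\qquad(r\ge0).
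$$

Taking $r=(j\pm1)q$ gives $d_{j+1}\le g_jq\le d_j$. Hence

$$
p_j(0)-\widehat V(0)\le\sum_{i=1}^jd_i-jd_{j+1},\qquad p_j(b)-\widehat V(b)\le(N+1-j)d_j-\sum_{i=j+1}^{N+1}d_i .
$$

Summed over $j=1,\dots,N$, both right sides equal

$$
\sum_{i=1}^{N+1}(N+2-2i)d_i\le\alpha Lq\sum_{i=1}^{N+1}(N+2-2i)_+\le\frac{\alpha Lq(N+1)^2}4 .
$$

The function $\frac1N\sum_jp_j-\widehat V$ is convex, so its maximum on $[0,b]$ is at an endpoint. That maximum is thus at most $\alpha Lb(N+1)/(4N)$. Convexity in $\mu$ gives $\widehat R_D(\widehat\mu;\rho_{\rm O})\le\frac1N\sum_jp_j(\rho_{\rm O})$. Lemmas 1 and 4 finish the proof. ∎

### C.8 Proof of Theorem 4

**Upper bound.** Write $\epsilon=\epsilon(t)$ and $s=\sqrt{t/2}$. With probability at least $1-3e^{-t}$, both separate bounds of Lemma 1 hold, and so does Lemma 4 at $\rho_{\rm O}$. Condition on such a sample $(S,T)$.

Let $j^*$ be the least index with $v_{j^*}\ge\widehat U(\rho_{\rm O})$. It exists by Lemma 3(a). Put $v^*=v_{j^*}$. Then $r_{j^*}\ge\rho_{\rm O}$ and $v^*\le\widehat U(\rho_{\rm O})+\lambda$.

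The conditional mean of $Y_j$ is $y_j=\widehat R_{\rm I}(\mu_j)+\alpha R_{\rm O}(\mu_j)$. The OOD bound of Lemma 1 gives

$$
y_{j^*}\le\widehat R_D(\mu_{j^*};r_{j^*})+\epsilon_0(t)\le v^*+\epsilon .
$$

The error $\xi_j=Y_j-y_j$ is an average of $k$ independent centered variables, each with range of length at most $2\alpha M/\kappa$. By Hoeffding's inequality, $\mathbb P(\pm\xi_j>\lambda z)\le e^{-2z^2}$ for $z\ge0$. Moreover,

$$
\sum_{i\in\mathbb Z}e^{-2(s+|i|/3)^2}\le e^{-t}\Big(1+\int_{\mathbb R}e^{-2z^2/9}dz\Big)<5e^{-t}.
$$

So, with conditional probability at least $1-6e^{-t}$,

$$
\xi_{j^*}\le\lambda s\qquad\text{and}\qquad-\xi_j\le\lambda s+\tfrac13|v_j-v^*|\quad\text{for all }j .
$$

Put $a=\epsilon+\lambda s$. The map $y\mapsto y+\frac12|y-v^*|$ is increasing, and $Y_{j^*}\le v^*+a$. So the score of $j^*$ is at most $v^*+\frac32a$.

Let $j$ be the selected index, and put $x=Y_j-v^*$ and $H=|v_j-v^*|$. The triangle inequality gives

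$$
x+\tfrac12(H-|x|)\le\tfrac32a .
$$

If $x\ge0$, then $x\le3a-H$. If $x<0$, then $x\le a-H/3$. In both cases $x\le3a-H/3$, and therefore

$$
y_j=v^*+x-\xi_j\le v^*+3\epsilon+4\lambda s .
$$

Finally, $R_D(\mu_j)\le y_j+\epsilon_0(t)$ by the ID bound of Lemma 1, and $v^*\le U(\rho_{\rm O})+\sigma\sqrt{t/2}+\lambda$. Since $4s\le3\sqrt t$, the claim follows.

**Lower bound.** We use Le Cam's two-point method. Put $\beta=\frac1{12}\min\{Lb/M,\,1,\,1/(\kappa\sqrt k)\}$. Let $\mathcal X=\{0,1\}$ with $c(0,1)=b/(2\beta)\ge M/L$. Use Eq. (4) with the four binary predictors, so that Assumption 1 holds.

Let the ID inputs be uniform, let $Q_\pm(\{1\})=\frac12\pm\beta$, and let $D_{\rm A}=Q_-$. The discrepancies of $Q_-$ and $Q_+$ are $0$ and $b$. We have

$$
R_{Q_\pm}(\theta)=\alpha M[1\pm\beta(\theta(1)-\theta(0))],\qquad V(0)=\alpha M(1-\beta),\qquad V(b)\le\alpha M .
$$

Under $Q_\pm$, the unlabeled inputs are Bernoulli with parameter $\frac12\pm\kappa\beta$. All other data have the same law in both cases. By Eq. (7) and Pinsker's inequality, the total variation distance between the two experiments is at most $\sqrt{8k}\,\kappa\beta<1/4$.

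The average of the learner's two expected risks is thus at least $\alpha M(1-\beta/4)$. The average of $V(0)$ and $V(b)$ is at most $\alpha M(1-\beta/2)$. The difference is $\alpha M\beta/4$, as required. ∎

## Appendix D. Necessary Lemmas

**Duality** (Blanchet and Murthy, 2019, Theorem 1). Let

$$
\phi_\gamma(\mu;x)=\sup_{x'}\{\ell_{\rm OE}(\mu;x')-\gamma c(x,x')\}\in[0,M].
$$

For a bounded upper semicontinuous loss on a complete separable metric space, any law $P$, and any $r>0$,

$$
\sup_{{\rm W}_c(Q,P)\le r}\mathbb E_Q\ell_{\rm OE}(\mu;x)=\inf_{\gamma\ge0}\{\gamma r+\mathbb E_P\phi_\gamma(\mu;x)\}. \tag{6}
$$

The identity extends to $r=0$, because upper semicontinuity gives $\phi_\gamma\downarrow\ell_{\rm OE}$ as $\gamma\to\infty$. If $L<\infty$, then $\phi_\gamma=\ell_{\rm OE}$ for $\gamma\ge L$. So the infimum may always be restricted to $\Lambda$.

**Minimax Theorem** (Fan, 1953). Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be convex. Suppose $\Phi:A\times B\to\mathbb R$ is concave and upper semicontinuous in its first argument, and convex in its second. Then $\inf_B\max_A\Phi=\max_A\inf_B\Phi$.

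**A Divergence Bound.** For $0\le a\le1/2$,

$$
{\rm KL}\Big({\rm Ber}\big(\tfrac{1+a}2\big)\,\Big\|\,{\rm Ber}\big(\tfrac{1-a}2\big)\Big)=a\log\frac{1+a}{1-a}\le\frac{2a^2}{1-a}\le4a^2. \tag{7}
$$

**Lemma 3.** Fix $\mu\in\mathcal M$, and put $F=\widehat R_{\rm O}(\mu;\cdot)$.

(a) The function $F:[0,\infty)\to[0,M]$ is continuous, concave, nondecreasing and $L$-Lipschitz. The functions $R_D(\mu;\cdot)$, $U$, $V$ and their empirical versions are continuous, concave, nondecreasing and $\alpha L$-Lipschitz, with total increase at most $\alpha M$.

(b) For $s>0$, the right derivative $\gamma$ of $F$ at $s$ lies in $\Lambda$, and $F(r)-F(s)\le h_\gamma(r)-h_\gamma(s)$ for all $r\ge0$.

(c) For all $s\ge0$ and all probability measures $\pi$ on $J$, we have $\int F\,d\pi-F(s)\le G_\pi(s)$.

*Proof.* (a) By Eq. (6), each function is an infimum of affine functions with slopes in $\Lambda$ or $\alpha\Lambda$. This gives concavity, monotonicity, the Lipschitz bound and upper semicontinuity. Concavity gives continuity on $(0,\infty)$. Monotonicity and upper semicontinuity give continuity at $0$. The bounds on the range and the total increase follow from $0\le\ell_{\rm OE}\le M$.

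(b) Part (a) gives $\gamma\in\Lambda$. By concavity, $\gamma s\le F(s)-F(0)\le F(s)\le M$, so $h_\gamma(s)=\gamma s$. Concavity also gives $F(r)-F(s)\le\gamma r-\gamma s$. Boundedness gives $F(r)-F(s)\le M-\gamma s$. The smaller of these two bounds is $h_\gamma(r)-h_\gamma(s)$.

(c) For $s>0$, integrate (b). For $s=0$, use $G_\pi(s')\le G_\pi(0)$ and let $s'\downarrow0$. ∎

**Lemma 4.** Fix a nonempty $\mathcal H\subset\mathcal M$ and $r\ge0$. With probability at least $1-e^{-t}$,

$$
\inf_{\mu\in\mathcal H}\widehat R_D(\mu;r)\le\inf_{\mu\in\mathcal H}R_D(\mu;r)+\sigma\sqrt{t/2}.
$$

The same holds for the limits of the two infima as $r\to\infty$.

*Proof.* By Eq. (6), the left side is an infimum over $(\mu,\gamma)$ of unbiased estimates of the population dual objectives. Its expectation is therefore at most $\inf_{\mathcal H}R_D(\cdot;r)$. It has bounded differences $M_\ell/n$ and $\alpha M/m$, so McDiarmid's inequality applies. Both properties pass to the bounded monotone limit. ∎

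## Appendix E. Further Discussions

### E.1 Comparison with the Sampling Error of DAL

Let $\mathcal C=\int_0^1\sqrt{\log\mathcal N(\mathcal F_{\rm OE},Ms,L^\infty)}\,ds$. The OOD complexity term stated by Wang et al. (2023) is of order $(\sqrt M/\rho)\cdot\alpha M\mathcal C/\sqrt m$. By Dudley's inequality, ours is $O(\alpha M\mathcal C/\sqrt m)$. So it is no larger, up to a constant, when $\rho\le\sqrt M$.

For large $\rho$, their stated term tends to zero. That dependence cannot hold in general, since scaling $c$ and $\rho$ together leaves the problem unchanged. The following Assouad-type bound shows that the Rademacher rate is needed at every radius.

**Proposition 2.** Let $\rho>0$, $m\ge d\ge1$ and $M_\ell\ge\alpha M$. There is an instance with $4^d$ models and $\mathfrak R_m(\mathcal F_{\rm OE};P)\le M\sqrt{d/m}$ for all $P$, on which every learner, even one that knows $D_{\rm I}$, has

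$$
\mathbb ER_D\ge V(\rho)+\frac{\alpha M}{23}\sqrt{\frac dm}
$$

for some $D_{\rm A}=D_{\rm O}$.

*Proof.* Put $\beta=\sqrt{d/(8m)}$. Let $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$, with all distinct points at distance $H=\max\{M/L,\,8\rho/\beta\}$. Use Eq. (4), all binary predictors, and uniform ID inputs. If $N_x$ sample points fall at $x$, the empirical Rademacher complexity is at most $\frac M{2m}\sum_x\sqrt{N_x}\le M\sqrt{d/m}$.

For $\omega\in\{\pm1\}^d$, let $D_{\rm A}=D_{\rm O}$ give mass $(1\pm\beta\omega_j)/(2d)$ to $(j,\pm1)$. Then

$$
R_D(\theta)=\alpha M\Big[1+\frac\beta{2d}\sum_j\omega_j\big(\theta(j,1)-\theta(j,-1)\big)\Big].
$$

Thus $V(0)=\alpha M(1-\beta/2)$. The OOD losses are $M/H$-Lipschitz, so $V(\rho)\le\alpha M(1-3\beta/8)$.

By Eq. (7) and Pinsker's inequality, flipping one $\omega_j$ changes the law of $T$ by at most $\sqrt{2m\beta^2/d}=1/2$ in total variation. For uniform $\omega$, each summand therefore has expectation at least $-1/2$. The average risk is at least $\alpha M(1-\beta/4)$, and the excess is at least $\alpha M\beta/8\ge\alpha M\sqrt{d/m}/23$. ∎

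### E.2 Limitations

Our upper bounds hold for each fixed real OOD law, as Problem 1 requires. They do not cover a law chosen after seeing the trained predictor. The metric is fixed, so a metric learned through an embedding is not covered. The worst-case lower bounds use the losses in Eq. (4) and require $M_\ell\ge\alpha M$. Particular losses may allow a smaller cost, which Theorem 3 describes for ensembles. For $M<Lb<\infty$, we give $\Gamma_b$ by an exact variational formula but not in closed form.
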